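# A Short Proof of Ha's Theorems on the Existence of Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a convex cone in a quasicomplete Hausdorff locally convex space, and suppose that bounded nets which are monotone for $clK$ converge. Ha proved that every nonempty closed bounded set then has an efficient point, and has the domination property if $K$ is correct. She proved the same for nonempty $K$-closed $K$-bounded sets under a further boundedness condition on $clK$. We obtain both theorems from one observation: the limit of a maximal chain in a section of the set is an efficient point.

**Key words.** Vector optimization, efficient point, domination property, maximal chain.

## 1. Introduction

Throughout, $E$ is a real Hausdorff topological vector space, $K\subset E$ is a convex cone containing $0$, and
$$C=clK,\qquad l(K)=K\cap(-K).$$
A point $a$ of a set $A\subset E$ is *efficient* if no $b\in A$ satisfies $a-b\in K\setminus l(K)$. The efficient points form the set $Min(A|K)$, and the *domination property* (DP) is the inclusion $A\subset Min(A|K)+K$. The cone $K$ is *correct* if $C+(K\setminus l(K))\subset K$. The set $A$ is *$K$-closed* if $A+C$ is closed, and *$K$-bounded* if $A\subset A_0+K$ for some bounded $A_0$. The space $E$ is *quasicomplete* if its closed bounded subsets are complete.

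The usual way to find efficient points is to bound every chain from below and apply Zorn's lemma. For compact sets this goes back to Wallace [12]. Borwein [2] treated closed bounded sets using Daniell cones, Postolică [10] treated $K$-closed $K$-bounded sets using nuclear cones, and Luc [6] gave general criteria for correct cones. Ha [4] strengthened the results of Borwein and Postolică by means of two properties of the cone, $(*)$ and $(**)$, recalled below. Her main theorem [4, Theorem 3.4] concerns closed bounded sets, and its companion [4, Theorem 3.9] concerns $K$-closed $K$-bounded sets. Both are deduced from Luc's criteria through several intermediate results.

Existence theorems of this kind were later put into general order-theoretic frameworks by Sonntag and Zălinescu [11], Ng and Zheng [7], and Flores-Bazán, Hernández and Novo [3]. The last of these papers works with maximal chains. A recent account of the passage from convergent chains to maximal elements is given by Poncet [9, Section 2].

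The shortest route to Ha's two theorems that we know from these sources has four steps:

1. Prove that $C$ is pointed.
2. Use Zorn's lemma to find a $C$-efficient point in a section of $A$ or of $A+C$.
3. In the second case, transfer this point from $A+C$ to $A$.
4. Transfer efficiency, and then domination, from $C$ to $K$.

Step 2 uses the limit of a chain only as a lower bound. It therefore gives minimality only modulo $l(C)$, and Step 1 is needed to make the transfers work.

In this paper we take a single maximal chain and use the fact that its lower bound $z$ is also its *limit*. This gives directly
$$A\cap(z-C)=\{z\},$$
which says both that $z$ belongs to $A$ and that it is efficient for $K$. The pointedness lemma and both transfers of efficiency disappear, domination takes one line, and the two theorems have the same proof. Maximal chains and limits of monotone nets are classical tools; our contribution is this shortening. No earlier result on efficient points is used.

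Section 2 contains the definitions. Section 3 contains the proof, followed by remarks and two examples.

## 2. Cones and Chains

From now on $x\leqslant y$ means $y-x\in C$. This relation is reflexive and transitive, and the words "monotone" and "decreasing" refer to it. The next two definitions are Ha's [4, Definitions 2.1 and 2.2]. In Banach spaces the second goes back to Krasnoselskii [5].

DEFINITION 2.1. The cone $C$ has *property* $(*)$ if $(M+C)\cap(N-C)$ is bounded for all nonempty bounded $M,N\subset E$.

DEFINITION 2.2. The cone $C$ has *property* $(**)$ if every bounded monotone net lying in a complete subset of $E$ converges.

A *chain* is a set any two of whose points are comparable under $\leqslant$. A nested union of chains is a chain, so by Zorn's lemma every subset of $E$ contains a chain that is maximal under inclusion. This is Hausdorff's maximal principle.

We regard a nonempty chain $\Gamma$ as a decreasing net indexed by itself, smaller points coming later. Its tails are the sets
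$$\Gamma\cap(x-C),\qquad x\in\Gamma.$$
As usual, the direction of a net need not be antisymmetric. (A reader who requires this may index the net by $\Gamma\times\mathbb N$, putting $(y,n)$ strictly after $(x,m)$ when $y\leqslant x$ and $n>m$. The tails are unchanged.)

## 3. The Existence Theorem

THEOREM 3.1. *Let $E$ be quasicomplete and let $C=clK$ have property $(**)$. Let $A\subset E$ be a nonempty set such that*

(a) $clA\subset A+C$;

(b) *$A\cap(b-C)$ is bounded for every $b\in A$.*

*Then $Min(A|K)\neq\emptyset$. If $K$ is correct, then $A$ satisfies (DP).*

*Proof.* Let $b\in A$ and let $\Gamma$ be a maximal chain in $A\cap(b-C)$; it contains $b$. By (b), $cl\,\Gamma$ is bounded, hence complete, so by $(**)$ the net $\Gamma$ converges to some $z\in clA$. For each $x\in\Gamma$ the closed set $x-C$ contains a tail, so $z\leqslant x$. In particular $z\leqslant b$.

By (a) there is $y\in A$ with $y\leqslant z$. Any such $y$ lies below all of $\Gamma$, including $b$, so $y\in\Gamma$ by maximality. Then $y$ belongs to every tail, hence to every neighborhood of $z$, and so $y=z$. Thus $A\cap(z-C)=\{z\}$. Since $K\subset C$, we have $z\in Min(A|K)$.

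Finally, let $K$ be correct and let $a\in A$ not be efficient. Start the construction from a point $b\in A$ with $a-b\in K\setminus l(K)$. Then
$$a-z=(b-z)+(a-b)\in C+(K\setminus l(K))\subset K,$$
which gives (DP). ∎

COROLLARY 3.1.1 (Ha [4, Theorems 3.4 and 3.9]). *Let $E$ be quasicomplete, let $clK$ have property $(**)$, and let $A\subset E$ be nonempty. Assume that either*

(i) *$A$ is closed and bounded, or*

(ii) *$A$ is $K$-closed and $K$-bounded, and $clK$ has property $(*)$.*

*Then $Min(A|K)\neq\emptyset$. If $K$ is correct, then $A$ satisfies (DP).*

*Proof.* In case (i), conditions (a) and (b) are immediate. In case (ii), (a) holds because $A+C$ is a closed set containing $A$. Condition (b) follows from $(*)$ and the inclusion $A\cap(b-C)\subset(A_0+C)\cap(b-C)$. ∎

REMARKS 3.2.

1. In [4], case (i) is reached through Propositions 2.7, 3.2 and 3.3 and Corollaries 3.3.1, 3.3.2 and 3.3.4. These rest on three results quoted from [6]. Case (ii) also calls on Proposition 3.6 and Theorem 3.8 of [4]. The argument above uses none of these, nor the local convexity assumed there.

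2. One cannot get the same shortening by simply omitting Step 1 from the usual route, because a $C$-efficient point need not be $K$-efficient. For instance, let $K$ be the lexicographic cone in $R^2$, and let $A$ be a nondegenerate closed segment in the boundary of the half-plane $C$. Every point of $A$ is $C$-efficient, but only one is $K$-efficient.

EXAMPLES 3.3. The first example shows that the maximal principle, or an equivalent of it, cannot be avoided in any proof. The second shows that (b) cannot be omitted from the theorem, nor $(*)$ from case (ii), even when $(**)$ holds.

*Example 3.3.1.* In Zermelo–Fraenkel set theory, case (i) implies the axiom of choice. Related implications are known for extreme points [1] and for Wallace's lemma [8, Proposition 3.2], and we use the standard encoding by partial choice sets.

Let $X$ be the union of pairwise disjoint nonempty sets $X_j$. Give $E=R^X$ the product topology, and let $K$ be the closed cone of nonnegative functions. Taking limits coordinatewise shows, without choice, that $E$ is complete and that $K$ has property $(**)$. Put
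$$A=\{-\mathbf 1_S:\ S\subset X \text{ meets each } X_j \text{ in at most one point}\}.$$
This set is bounded and contains $0$. It is closed, being defined by closed conditions on one or two coordinates at a time. If $-\mathbf 1_S$ is efficient, then $S$ cannot be enlarged, so it meets each $X_j$ in exactly one point.

*Example 3.3.2.* Let $E$ be the Fréchet space of smooth functions on $[-1,1]$, and let $K$ be the closed cone of nonnegative functions. By the Arzelà–Ascoli theorem, a bounded monotone net lies in a compact subset of $E$. Its only possible cluster point is its pointwise limit, so it converges. Thus $K$ has property $(**)$.

The set
$$A=\{f\in E:\ f(t)\geqslant|t| \text{ for all } t\}$$
is nonempty and closed, and $A+K=A\subset K$. Hence it is $K$-closed and $K$-bounded. Every $f\in A$ has $f(0)>0$, since $f(0)=0$ would force both $f'(0)\geqslant1$ and $f'(0)\leqslant-1$. We may therefore subtract from $f$ a small nonzero nonnegative bump function supported near $0$ and remain in $A$. So $Min(A|K)=\emptyset$.
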